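\documentclass[prl,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Sharp Limits of the System Size Expansion for Inference from Long, Partially Observed Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how many observations of a stochastic reaction process with hidden species can be analyzed by a system size expansion. We assume smooth rates of the order of the system size $\Omega$, light-tailed measurement errors of size at most $O(\sqrt\Omega)$, and polynomially many observations, with gaps bounded above and below. For $d$ species and every order $k$ we construct a recursion for $O(d^{k+2})$ numbers. On records that pass an explicit test, chiefly that the Kalman covariance stays bounded, it gives the exact likelihood of all $N$ observations up to an $L^1$ error $O(\sqrt{N/\Omega^{k+1}})$. No stability or mixing is required. For detectable networks that remain in a compact region, the posterior is therefore asymptotically exact for every prior when $N\ll\Omega^{k+1}$. If the innovations are skewed, this threshold for the likelihood is sharp at every order, and no Gaussian filter gets past $N\sim\Omega$.
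\end{abstract}

\maketitle

Populations of molecules, cells or infected individuals are commonly described by Markov jump processes whose transitions are reactions \cite{vK,Wilkinson}. Their rate constants usually have to be inferred from a time series in which only some species are recorded, at separated times and with error. Exact methods exist \cite{SG}, but the number of relevant states grows with the system size $\Omega$, and exponentially with the number $d$ of species.

Ruttor and Opper \cite{RO} reduced the problem to $O(d^2)$ ordinary differential equations by applying van Kampen's expansion to the backward equation. Related likelihoods based on the linear noise approximation \cite{Komorowski,FGS} have since become standard \cite{SSG,Fintzi}. These methods are meant to retain the statistical efficiency of the exact likelihood. Whether they do is a question about long records. The error of one transition is small, but errors accumulate while the posterior narrows, and hidden species carry them from one interval to the next.

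The theorems known to us do not settle this question. Kurtz's central limit theorem \cite{Kurtz} and the estimation theory for small diffusions in \cite{GLV} concern a fixed time horizon. The total variation approximations of \cite{BLX} concern equilibrium laws. Closest to our problem is Picard's analysis of the extended Kalman filter for diffusions with small noise \cite{Picard}, where detectability is used to obtain accurate state estimates. Higher order expansions have been derived formally for the master equation \cite{TG} and for nonlinear filters \cite{SS,KBS}.

In this Letter we show that the expansion of the backward equation can be carried to any order $k$ and propagated through a record of any polynomial length. We compare the result with the likelihood of the entire record under the jump process itself. The approximation is valid for $N\ll\Omega^{k+1}$ observations, and in general for no more. The only dynamical requirement, apart from staying where the rates are macroscopic, is that the covariance of the ordinary Kalman filter remain bounded. The rate equation may be multistable, oscillatory or chaotic.

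We first specify the model. Reaction $r$, one of finitely many, changes the state $X(t)\in\Z^d$ by $s_r$ and has rate $\Omega h_r(X/\Omega,1/\Omega)$. The data $D=(y_1,\dots,y_N)$ are
\[
y_i=HX(t_i)+W_i ,
\]
where $H$ selects the first $d_1$ coordinates. The parameter $\theta$ comprises the rate constants, the noise laws and the initial state $X(0)$, and $p(D|\theta)$ is the exact likelihood. We make three assumptions.
\begin{itemize}
\item[(A)] The $s_r$ generate the group $\Z^d$. There is a compact set $\cK\subset\mathbb R^d$ such that, on a fixed neighborhood of $\cK\times\{0\}$, the $h_r$ are bounded away from zero and are bounded together with each of their derivatives.
\item[(B)] The gaps between the times $0=t_0<t_1<\dots<t_{N+1}$ lie in a fixed compact subinterval of $(0,\infty)$, and $1\le N\le\Omega^{n_0}$ for an arbitrary fixed $n_0$. The last time serves only for prediction.
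\item[(C)] The errors $W_i\in\Z^{d_1}$ have laws $\rho_i$ and are independent of each other and of $X$. Their means are $O(1)$, and $\log\E e^{\kappa\cdot W_i}$ is analytic and $O(\Omega)$ on a fixed complex neighborhood of $\kappa=0$.
\end{itemize}
For mass action kinetics the conditions on $h_r$ hold on any compact set of positive concentrations. Conservation laws should be eliminated first. Assumption (C) allows exact counts, $W_i=0$.

Real Gaussian errors with standard deviation $0<\sigma=O(\sqrt\Omega)$, as used in \cite{RO}, are also covered. The difference $\vartheta$ between a reading and its nearest integer is independent of $X$. Conditionally on $\vartheta$, the error of the rounded reading has law proportional to $e^{-(W+\vartheta)^2/2\sigma^2}$. For $\sigma\le1$ this law has uniformly bounded exponential moments. For $\sigma\ge1$ and $|\kappa|\le1$, Poisson summation gives $\log\E e^{\kappa W}=-\kappa\vartheta+\sigma^2\kappa^2/2+O(1)$ with an analytic remainder. So (C) holds conditionally, uniformly in $\vartheta$.

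Throughout, $\Omega$ is sufficiently large, $\eps=\Omega^{-1/2}$, and $\ell=(\log\Omega)^2$. Positive constants $c,C$ may change from line to line. They depend on the network, the order of the expansion and the bounds in our hypotheses, but not otherwise on $\theta$, and never on $N$ or $\Omega$. A quantity is \emph{negligible} if it is $O(\Omega^{-n})$ for every $n$. We write $g_P$ for the centered Gaussian density with covariance $P$.

We now construct the approximation, starting with a single gap $0\le t\le\Delta$. An \emph{arc} is a solution of the rate equation $\dot b=f(b)$ on this interval, where $f=\sum_rs_rh_r(\cdot,0)$. The fluctuation $u_t=(X(t)/\Omega-b(t))/\eps$ has generator
\begin{equation}
\cL g(u)=\eps^{-2}\sum_rh_r(b+\eps u,\eps^2)\,[g(u+\eps s_r)-g(u)]-\eps^{-1}f(b)\cdot\nabla g(u).
\label{gen}
\end{equation}
Its Taylor series is $\sum_{j\ge0}\eps^j\cL_j$. The leading term
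\[
\cL_0=(Au)\cdot\nabla+\tfrac12\mathrm{Tr}(\mathsf D\nabla\nabla^\top),\qquad
A=\partial f(b),\qquad \mathsf D=\sum_rh_r(b,0)s_rs_r^\top,
\]
is the operator used in \cite{RO}. Every term $u^\alpha\partial^{\alpha'}$ of $\cL_j$ satisfies
\begin{equation}
|\alpha|+|\alpha'|\le j+2 .
\label{degree}
\end{equation}

Call a formal series in $\eps$ \emph{regular} if it has the form $\exp\sum_{j\ge1}\eps^j\phi_j$, where $\phi_j$ is a polynomial of degree at most $j+2$. Its coefficient of $\eps^j$ then has degree at most $3j$. The part of degree $3j$ is the $j$th power of the cubic part of $\phi_1$, divided by $j!$. We write $[\,\cdot\,]_k$ for the power series truncated after $\eps^k$ and evaluated at $\eps=\Omega^{-1/2}$. The polynomials may have coefficients that depend on $\Omega$; these are treated as numbers and are not expanded.

Regularity is preserved by products, quotients and affine substitutions. It is also preserved by evolution equations $\partial_\tau\psi=\mathcal M\psi$ whose operator obeys (\ref{degree}), in the following sense. If the leading order solution is $e^{\phi_0}$ with $\deg\phi_0\le2$, and $\psi/e^{\phi_0}$ is initially regular, then it stays regular. To see this, let $\phi=\sum_{j\ge0}\eps^j\phi_j$ with $\deg\phi_j\le j+2$. The expression $e^{-\phi}\partial^{\alpha'}e^\phi$ is a sum of products of at most $|\alpha'|$ derivatives of $\phi$, so its coefficient of $\eps^n$ has degree at most $n+|\alpha'|$. Hence the coefficient of $\eps^j$ in $e^{-\phi}\mathcal Me^\phi$ has degree at most $j+2$. This gives closed ordinary differential equations for the coefficients of $\phi_1,\phi_2,\dots$, each linear once its predecessors are known. In particular, the heat equation shows that averaging over a real or imaginary Gaussian shift preserves regularity.

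Apply this to the backward equation $\partial_t\psi+\cL\psi=0$ with end condition $e^{\kappa\cdot u}$, treating $(u,\kappa)$ as the variables. At $t=0$ the formal solution is
\begin{equation}
\exp\!\left(\kappa\cdot Fu+\tfrac12\kappa^\top Q\kappa\right)\hat\beta(u,\kappa)
\label{back}
\end{equation}
with $\hat\beta$ regular. Here $F$ and $Q$ are the values at time $\Delta$ of the solutions of $\dot F=AF$ and $\dot Q=AQ+QA^\top+\mathsf D$, started at $I$ and $0$. By (A) and (B), $\|F\|\le C$ and $cI\le Q\le CI$. Setting $\kappa=\im\xi$ and inverting the Fourier transform term by term gives $g_Q(z-Fu)\beta(u,z)$, where
\[
\beta(u,z)=\E\,\hat\beta\big(u,Q^{-1}(z-Fu)+\im\eta\big),\qquad\eta\sim\mathcal N(0,Q^{-1}).
\]
The series $\beta$ is regular and $\int g_Q(z-Fu)\beta(u,z)\,dz=1$. We approximate the transition probability $T(x,x')$ by
\begin{equation}
T^k(x,x')=\eps^dg_Q(z-Fu)[\beta(u,z)]_k,\qquad
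\frac x\Omega=b(0)+\eps u,\quad\frac{x'}\Omega=b(\Delta)+\eps z .
\label{Tk}
\end{equation}

Next we link the gaps. Just before an observation $y$ we store a mean $m$, a covariance $P$ and a regular series $a(w)$ in $w=(x/\Omega-m)/\eps$. Primes denote these objects at the next observation time. With $R=\eps^2\mathrm{Cov}\,W$, put
\begin{equation}
v=\eps(y-\Omega Hm),\quad S=HPH^\top+R,\quad G=PH^\top S^{-1},\quad P^+=P-GSG^\top .
\label{kal1}
\end{equation}
We call $v$ the innovation. The next arc starts at $b(0)=m+\eps Gv$, and
\begin{equation}
m'=b(\Delta),\qquad P'=FP^+F^\top+Q,\qquad J=P^+F^\top P'^{-1}.
\label{kal2}
\end{equation}
So far this is the restarted linear noise filter of \cite{FGS}, and $J$ is the gain of the Kalman smoother \cite{RTS}.

The corrections do not feed back into $m$ or $P$. By (C) and Cauchy's estimates, $\E e^{\eps\kappa\cdot W}=e^{\kappa^\top R\kappa/2}\,\omega(\kappa)$, where $\omega$ is a regular series with bounded coefficients at each order. Let $\Gamma(w)=g_P(w)g_Q(z-F(w-Gv))$ and define
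\begin{equation}
\begin{aligned}
\tilde a(w,v,z)&=\Gamma(w)^{-1}\,\omega(-H\nabla_w)\big\{\Gamma(w)\,a(w)\,\beta(w-Gv,z)\big\},\\
\Lambda(v,z)&=\E\,\tilde a(Gv+Jz+\eta,v,z),\qquad\eta\sim\mathcal N(0,P^+-JP'J^\top),\\
q(v)&=\int g_{P'}(z)\Lambda(v,z)\,dz,\qquad a'(z)=\Lambda(v,z)/q(v).
\end{aligned}
\label{rec}
\end{equation}
The arc is held fixed in these operations, and the observed $v$ is inserted in $a'$ at the end. All four series are regular; for the first, take $\mathcal M=\log\omega(-H\nabla_w)$. The recursion starts from the arc with $b(0)=X(0)/\Omega$, which gives $m_1=b(\Delta)$, $P_1=Q$ and $a=\beta(0,\cdot)$.

To interpret (\ref{rec}), consider independent $w\sim\mathcal N(0,P)$ and $e\sim\mathcal N(0,R)$. Let $v=Hw+e$, and let $z$ be $F(w-Gv)$ plus independent $\mathcal N(0,Q)$ noise. Then $v$ and $z$ are independent with covariances $S$ and $P'$, and $w=Gv+Jz+\eta$ with $\eta$ independent of both. Writing $w_h$ for the hidden coordinates, we obtain
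\begin{equation}
\E_e\int(\Gamma\tilde a)\big|_{w=(v-e,\,w_h)}\,dw_h=g_S(v)\,g_{P'}(z)\,\Lambda(v,z).
\label{gauss}
\end{equation}
Integration over $z$ removes $F$, $Q$ and $\beta$ from the left side. Hence the coefficients of $q=1+\sum_j\eps^jq_j$ depend only on earlier data. Integrating also over $v$ gives $\int g_Sq=\int g_Pa$. Since $\int g_{P'}a'=1$ by construction, both integrals equal one at every step.

Our approximations of order $k$ to the predicted state, the next observation and the likelihood are
\begin{equation}
\nu^k(x)=\eps^dg_P(w)[a(w)]_k\mathbf 1_{|w|\le\ell},\qquad
\pi^k(y)=\eps^{d_1}g_S(v)[q(v)]_k\mathbf 1_{|v|\le\ell},\qquad
p_k(D|\theta)=\prod_{i=1}^N\pi_i^k(y_i).
\label{approx}
\end{equation}
Only the first $k$ polynomials of each exponent are needed. A step therefore solves $O(d^{k+2})$ ordinary differential equations over one gap and manipulates polynomials of degree $k+2$. The size of this computation depends on neither $\Omega$ nor $N$.

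For the states $\mathbf x=(X(t_1),\dots,X(t_{N+1}))$ we use backward sampling, as in \cite{CK}. Let $p_k(\mathbf x|D,\theta)$ be the law obtained by drawing $x_{N+1}$ from the normalized $\nu^k_{N+1}$, and then $x_N,\dots,x_1$ from the kernels
\begin{equation}
\overleftarrow T_i^k(x_i|x_{i+1})\propto\nu_i^k(x_i)\,\rho_i(y_i-Hx_i)\,T_i^k(x_i,x_{i+1}).
\label{smooth}
\end{equation}
If the right side vanishes identically, take a fixed lattice point with $|w|\le\ell$.

Fix a constant $B$. We call $D$ \emph{admissible} for $\theta$ if all $N+1$ arcs stay in $\cK$ and
\begin{equation}
\|P_i\|\le B,\qquad|v_i|\le\ell\qquad(1\le i\le N).
\label{adm}
\end{equation}
This can be checked by running the Gaussian filter alone. Let $\cG_\theta$ be the set of admissible records, and put $p_k(D|\theta)=0$ outside it. Our main result makes no further assumption on the dynamics.

\begin{theorem}
Assume (A)--(C). For every fixed $k\ge0$ and $B$,
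\begin{align}
\sum_{D\in\cG_\theta}\big|p(D|\theta)-p_k(D|\theta)\big|&\le C\sqrt{N/\Omega^{k+1}},\label{main}\\
\sum_{D\in\cG_\theta}p(D|\theta)\sum_{\mathbf x}\big|p(\mathbf x|D,\theta)-p_k(\mathbf x|D,\theta)\big|&\le\ell^C\sqrt{N/\Omega^{k+1}} .\label{states}
\end{align}
\end{theorem}

Thus, when $N\ll\Omega^{k+1}$, the error in the total log-likelihood tends to zero in probability on admissible records. Each order of the expansion extends the usable length of the record by a factor $\Omega$.

This factor cannot be improved. Let $\chi_i$ be the maximum modulus on the unit ball of the cubic part of $q_1$ at step $i$, capped at one. It measures the skewness of the innovation. For fixed $\chi>0$, let $\cS_\theta$ be the set of admissible records with $N^{-1}\sum_i\chi_i\ge\chi$. By a \emph{Gaussian filter} we mean any model $\tilde p(D)=\prod_i\tilde\pi_i(y_i|y_1,\dots,y_{i-1})$ in which each factor is a probability law on $\Z^{d_1}$ whose logarithm is quadratic in $y_i$. The factors may depend arbitrarily on the past, on $\theta$ and on $\Omega$.

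\begin{theorem}
Under (A)--(C), for every fixed $k\ge0$, $B$ and $\chi>0$,
\begin{equation}
\sum_{D\in\cS_\theta}\min\{p(D|\theta),p_k(D|\theta)\}\le e^{-cN/\Omega^{k+1}}+\Omega^{-1}.
\label{lower}
\end{equation}
For $k=0$ the same bound holds with any Gaussian filter in place of $p_0$. Consequently, if the probability of $\cS_\theta$ tends to one, then $\sum_D|p-p_k|\to0$ if and only if $N/\Omega^{k+1}\to0$.
\end{theorem}

It remains to say when records are admissible. Adapting a notion from linear filtering \cite{AM}, we call the network \emph{detectable} if there are $L$, $C_1$ and $0\le\gamma<1$ with the following property. For every solution $b$ of the rate equation that stays in $\cK$ on some $[t_i,t_{i+L}]$, the matrices $\Phi_l=\partial b(t_{i+l})/\partial b(t_i)$ satisfy
\begin{equation}
|\Phi_Lw|^2\le\gamma|w|^2+C_1\sum_{l=0}^{L-1}|H\Phi_lw|^2\qquad\text{for all }w .
\label{detect}
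\end{equation}
In words, a perturbation must either decay or show up in the data.

\begin{theorem}
Assume (A)--(C) and detectability, uniformly in $\theta$. Let $\cK_0$ be a compact subset of the interior of $\cK$, and let $p_{\rm exit}(\theta)$ be the probability that $X(t)/\Omega\notin\cK_0$ for some $t\le t_{N+1}$. If $B$ is a sufficiently large constant, then $D\notin\cG_\theta$ has probability at most $p_{\rm exit}(\theta)$ plus a negligible term. For every prior $\Pi$, the exact posterior and the posterior $\Pi_k$ computed from $p_k$ satisfy
\begin{equation}
\E\big\|\Pi(\cdot|D)-\Pi_k(\cdot|D)\big\|_1\le C\sqrt{N/\Omega^{k+1}}+2\int p_{\rm exit}\,d\Pi ,
\label{post}
\end{equation}
where $\theta\sim\Pi$ and $D$ is generated by the jump process. Where its normalizing constant vanishes, $\Pi_k$ may be defined arbitrarily.
\end{theorem}

For any loss with values in $[0,1]$, the right side of (\ref{post}) also bounds the excess risk of the Bayes estimator computed from $p_k$. Prior and loss may depend on $N$ and $\Omega$, and no identifiability is assumed. So when the bound tends to zero, Bayes efficiency is retained on every scale, including for parameters that are visible only through fluctuations. The theorem also addresses a concern raised in \cite{RO}: the expansion is inaccurate at parameter values that fit the data badly. Such values cannot spoil the posterior.

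We turn to the proofs. Using a smooth cutoff, we first change the rates outside a neighborhood of $\cK$ so that the bounds in (A) hold on all of $\mathbb R^d$. We work with this modified process, and undo the change later. The drift of $u_t$ is $O(1+|u_t|)$, and its martingale part has jumps $O(\eps)$ at rate $O(\eps^{-2})$. The Burkholder--Davis--Gundy and Gronwall inequalities give, for every $n$,
\begin{equation}
\E\sup_{t\le\Delta}|u_t|^n\le C_n(1+|u_0|)^n .
\label{mom}
\end{equation}
We shall prove a crude estimate at a very high order $K$, and then descend to order $k$.

\begin{lemma}
For every $K$, every arc and every $x$, we have $\sum_{x'}|T(x,x')-T^K(x,x')|\le C\eps^{K+1}(1+|u|)^C$.
\end{lemma}

\begin{proof}
Truncate the formal solution of the backward equation after order $K+1$, and put $\kappa=\im\xi$. Its exponential factor has modulus at most one. By Taylor's theorem, its residual in the backward equation is at most $C\eps^{K+2}(1+|u|+|\xi|)^{n_1}$ for some $n_1$. By Dynkin's formula and (\ref{mom}), the same bound holds for the difference between $\E e^{\im\xi\cdot u_\Delta}$ and the truncation of (\ref{back}).

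For high frequencies we claim that, for every $n$,
\begin{equation}
|\E e^{\im\xi\cdot u_\Delta}|\le C_n|\xi|^{-n}\qquad\text{if }|\xi|\ge1,\ \eps\xi\in[-\pi,\pi]^d .
\label{decay}
\end{equation}
The modulus does not depend on the arc, so we may take $u_0=0$. Call a family of smooth functions $g(t,u)$ tame if each derivative, including the zeroth, is bounded by a polynomial in $|u|$, uniformly in $\eps$, $\xi$ and the arc. Put $M_g(t)=\E[g(t,u_t)e^{\im\eps\xi\cdot X(t)}]$. This is bounded by (\ref{mom}). From (\ref{gen}),
\[
\dot M_g=\mu(t)M_g+|\xi|M_{\tilde g},\qquad
\mu(t)=\eps^{-2}\sum_rh_r(b(t),0)\,(e^{\im\eps\xi\cdot s_r}-1),
\]
where
\[
|\xi|\tilde g=\partial_tg+\cL g+\sum_r\frac{e^{\im\eps\xi\cdot s_r}-1}{\eps}\cdot
\frac{h_r(b+\eps u,\eps^2)\,g(t,u+\eps s_r)-h_r(b,0)\,g(t,u)}{\eps}.
\]
The first fraction is $O(|\xi|)$. The second fraction and $\cL g$ are tame by Taylor's formula with integral remainder. Hence $\tilde g$ is tame. Because the $s_r$ generate $\Z^d$, we have $\mathrm{Re}\,\mu\le-c|\xi|^2$. Thus, for $\tau\le t\le\Delta$,
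\[
|M_g(t)|\le Ce^{-c|\xi|^2\tau}+C|\xi|^{-1}\sup_{t-\tau\le s\le t}|M_{\tilde g}(s)| .
\]
Starting from $g=1$ and iterating $n$ times with $\tau=\Delta/n$ proves (\ref{decay}).

Let $\delta=1/(n_1+2d)$ and apply Fourier inversion on the lattice. Frequencies $|\xi|>\eps^{-\delta}$ contribute a negligible multiple of $(1+|u|)^C$, by (\ref{decay}) and $Q\ge cI$. Hence
\[
|T-T^{K+1}|\le C\eps^{d+K+2-\delta(n_1+d)}(1+|u|)^C .
\]
Summing over the $O(\eps^{-d-\delta d})$ points with $|z-Fu|\le\eps^{-\delta}$ gives the bound in the lemma. The mass of the other points obeys that bound too: for $T$ use (\ref{mom}) with large $n$, and for $|T^{K+1}|$ use the Gaussian tail. So does $\sum_{x'}|T^{K+1}-T^K|$.
\end{proof}

The next lemma explains why unstable dynamics does no harm. The corrections are transported by the smoother gain $J$, which contracts in the metric of the filter even when $F$ expands.

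\begin{lemma}
There is $\lambda<1$ with the following property. If $\|P_1\|,\dots,\|P_i\|\le B$, then all coefficients of $a$ at step $i+1$, up to order $K$, are bounded by
\begin{equation}
C\sum_{l=0}^i\lambda^{i-l}(1+|v_l|)^C,\qquad v_0=0 .
\label{coef}
\end{equation}
\end{lemma}

\begin{proof}
We have $cI\le P,P'\le CI$ and $P^+\le P$. Therefore
\[
\|P^{-1/2}JP'^{1/2}\|^2\le\|(P^+)^{1/2}F^\top P'^{-1/2}\|^2=\|I-P'^{-1/2}QP'^{-1/2}\|\le\lambda_0^2
\]
for a constant $\lambda_0<1$. Let $a_{j,n}$ be the homogeneous part of degree $n$ of the coefficient of $\eps^j$ in $a$. Measure it by $\|a_{j,n}\|_P=\max\{|a_{j,n}(w)|:w^\top P^{-1}w\le1\}$. These norms are uniformly equivalent to the coefficient norm. Order the finitely many pairs $(j,n)$, $1\le j\le K$, by increasing $j$ and, for equal $j$, by decreasing $n$.

In the coefficient of $\eps^j$ in $a'$, the polynomial $a_j=\sum_na_{j,n}$ enters only through
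\[
\E\,a_j(Gv+Jz+\eta)-\E\,a_j(Gv+JZ+\eta),\qquad Z\sim\mathcal N(0,P').
\]
It follows that
\[
a'_{j,n}(z)=\mathbf 1_{n\ge1}\,a_{j,n}(Jz)+\varrho_{j,n}(z).
\]
The coefficients of $\varrho_{j,n}$ are polynomials in $v$ and in the coefficients belonging to earlier pairs, with bounded degrees and bounded coefficients. Hence
\[
\|a'_{j,n}\|_{P'}\le\lambda_0\|a_{j,n}\|_P+\|\varrho_{j,n}\|_{P'} .
\]
Fix $\lambda\in(\lambda_0,1)$. Bounds of the form (\ref{coef}) are preserved under powers, by Jensen's inequality, and under convolution with $\lambda_0^i$, in both cases with a larger $C$. The initial coefficients are bounded. Induction over the pairs completes the proof.
\end{proof}

As long as (\ref{adm}) holds, all coefficients of $a$ and $q$ up to order $K$ are thus at most $\ell^C$. So the truncated series in (\ref{Tk}) and (\ref{approx}) equal $1+O(\eps\ell^C)$ for $|w|,|v|,|z|\le\ell$. In particular $\nu^k$, $\pi^k$ and (\ref{smooth}) are nonnegative. By Poisson summation and $\int g_Pa=\int g_Sq=1$, the masses of $\nu^k$ and $\pi^k$ differ negligibly from one.

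\begin{lemma}
Suppose that $\|P\|\le B$ and that (\ref{adm}) holds at all earlier steps. Then
\[
\sum_{x,y,x'}\Big|\nu^K(x)\rho(y-Hx)T(x,x')-\pi^K(y)\,\nu'^K(x')\,\overleftarrow T^K(x|x')\Big|\le\eps^{K+1}\ell^C .
\]
\end{lemma}

\begin{proof}
By (C), $\eps W$ has uniformly exponential tails. We have $v=Hw+\eps W$ and $u=w-Gv$. Lemma 1, applied to the arc determined by $y$, lets us replace $T$ by $T^K$ at cost $C\eps^{K+1}$. We may then restrict to $|v|,|z|\le\ell$ at negligible cost. By (\ref{smooth}), it remains to compare
\[
U(y,x')=\sum_x\nu^K(x)\rho(y-Hx)T^K(x,x')
\]
with $\pi^K(y)\nu'^K(x')$.

Fix $v$ and $z$, and hence the arc. Removing the restriction $|w|\le\ell$ changes $U$ negligibly. The function $\Gamma$ is a bounded Gaussian in $w$, with precision matrix between $cI$ and $CI$ and center $O(\ell)$. By Poisson summation, the sum over the hidden coordinates can be replaced by an integral with negligible error. Up to such errors,
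\[
U=\eps^{d+d_1}\E\Psi(\eps W),\qquad
\Psi(e)=\int\big(\Gamma[a]_K[\beta]_K\big)\big|_{w=(v-e,\,w_h)}\,dw_h .
\]
Here $\Psi$ is a polynomial times a Gaussian, and its Fourier transform is bounded by $\ell^Ce^{-c|\zeta|^2}$. For all real $\zeta$,
\[
\big|\E e^{\im\eps\zeta\cdot W}-e^{-\zeta^\top R\zeta/2}[\omega(\im\zeta)]_K\big|\le C\{\eps(1+|\zeta|)^3\}^{K+1}.
\]
This follows from Taylor's theorem if $\eps(1+|\zeta|)^3\le1$, and otherwise by bounding each term separately. Thus
\[
\E\Psi(\eps W)=\E_e\big([\omega(\nabla)]_K\Psi\big)(e)+O(\eps^{K+1}\ell^C),\qquad e\sim\mathcal N(0,R).
\]
Collect powers of $\eps$ and use (\ref{gauss}) and $\Lambda=qa'$. With an error of the same size, the right side becomes $g_S(v)g_{P'}(z)[q(v)]_K[a'(z)]_K$. Summing over the $O((\ell/\eps)^{d+d_1})$ pairs $(y,x')$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem 1]
We suppress $\theta$. Let $\cG'\supseteq\cG$ be the set of records satisfying (\ref{adm}). Build the joint law of states and data one step at a time, starting with Lemma 1 at $u=0$. At step $i$, discard records with $\|P_i\|>B$, apply the exact kernel $\rho T$, use Lemma 3, and discard records with $|v_i|>\ell$. Markov kernels and restrictions do not increase $L^1$ distances. The kernels (\ref{smooth}) are normalized, and products of the $\pi_i^K$ have total mass at most $2$. The errors therefore add:
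\begin{equation}
\sum_{D\in\cG'}\sum_{\mathbf x}\big|p(\mathbf x,D)-p_K(D)\,p_K(\mathbf x|D)\big|\le N\eps^{K+1}\ell^C .
\label{crude}
\end{equation}
The same bound holds at each intermediate stage.

The approximate law is supported on $|w_i|,|v_i|\le\ell$, and these conditions do not involve $K$. Since $K$ is arbitrary and $N\le\Omega^{n_0}$, the intermediate bounds and (\ref{mom}) show that the following event has negligible complement:
\begin{quote}
$(*)$ For every $i\le N$ with $\|P_1\|,\dots,\|P_i\|\le B$, we have $|w_i|,|v_i|\le\ell$, and $X/\Omega$ stays within $\eps^{1/2}$ of the arc on $[t_i,t_{i+1}]$. For $i=0$ only the last assertion is made.
\end{quote}
Couple the original and modified processes until they leave the neighborhood of $\cK$ where their rates agree. On $(*)$ they coincide as long as the covariances are bounded by $B$ and the arcs lie in $\cK$. So their joint laws of states and data differ negligibly on $\cG$. The approximations coincide on $\cG$. It therefore suffices to treat the modified process.

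Choose $K>k$ so large that the right side of (\ref{crude}) is at most $\eps^{k+3}$. Let $\mathbb Q_k$ be the law of the record generated by drawing $y_i$ from the normalized $\pi_i^k$, stopping as soon as $\|P_i\|>B$. On $\cG'$ it differs negligibly from $p_k$. For $|v|\le\ell$,
\begin{equation}
\pi^K/\pi^k=1+\eps^{k+1}q_{k+1}(v)+O(\eps^{k+2}\ell^C).
\label{ratio}
\end{equation}
The $\chi^2$ divergence of the two normalized laws, and hence their relative entropy, is at most $C\eps^{2k+2}(1+\|q_{k+1}\|^2)$, where $\|\cdot\|$ is the coefficient norm. Under $\mathbb Q_K$ each innovation has conditional probabilities at most $2\eps^{d_1}g_S$, so all its moments are bounded. Lemma 2 now bounds $\E\|q_{k+1}\|^2$ uniformly over the steps before stopping. By the chain rule, the relative entropy of $\mathbb Q_K$ with respect to $\mathbb Q_k$ is at most $CN\eps^{2k+2}$. Pinsker's inequality and (\ref{crude}) give (\ref{main}).

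For fixed $D\in\cG'$, the $N+1$ factors of $p_K(\mathbf x|D)$ and $p_k(\mathbf x|D)$ have the same supports and ratios $1+O(\eps^{k+1}\ell^C)$. The same entropy argument bounds the distance between these two laws by $\ell^C\sqrt N\eps^{k+1}$. Together with (\ref{crude}), this proves (\ref{states}).
\end{proof}

\begin{proof}[Proof of Theorem 2]
Keep the same $K$. Let $\tilde\pi_i$ be $\pi_i^k$ or, when $k=0$, a factor of a Gaussian filter, and let $\tilde p=\prod_i\tilde\pi_i$. On $|v|\le1$,
\[
\log(\pi_i^K/\tilde\pi_i)=\phi(v)+O(\eps^{k+2}\ell^C).
\]
In the first case $\phi=\eps^{k+1}q_{k+1}$, by (\ref{ratio}). In the second, $\phi$ is $\eps q_1$ plus a quadratic polynomial. In both cases, regularity of $q$ shows that $\deg\phi\le3k+3$, and that the part of degree $3k+3$ is $\eps^{k+1}/(k+1)!$ times the $(k+1)$th power of the cubic part of $q_1$.

All norms on polynomials of bounded degree are equivalent. So the maximum of $|\phi|$ on the unit ball is at least $c(\eps\chi_i)^{k+1}$, and $|\phi|$ is at least half that maximum on some interior ball of fixed radius. There $\pi_i^K\ge c\eps^{d_1}$. Using $|1-e^{-t/2}|\ge c\min(1,|t|)$, we find
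\[
\sum_y\Big(\sqrt{\pi_i^K}-\sqrt{\tilde\pi_i}\Big)^2\ge c\,\eps^{2k+2}\big(\chi_i^{2k+2}-o(1)\big),
\]
uniformly in the past. The affinity $\alpha_i=\sum_y(\pi_i^K\tilde\pi_i)^{1/2}$ therefore satisfies $\alpha_i\le\exp\{-c\eps^{2k+2}(\chi_i^{2k+2}-o(1))\}$. On $\cS$, Jensen's inequality gives $\prod_i\alpha_i\le e^{-cN\eps^{2k+2}}$.

Each $\alpha_i$ depends only on earlier data. Summing successively over $y_N,\dots,y_1$ yields
\[
\sum_{D\in\cG'}\frac{\sqrt{p_K(D)\tilde p(D)}}{\prod_i\alpha_i}\le1 .
\]
Hence $\sum_{\cS}\min(p_K,\tilde p)\le e^{-cN\eps^{2k+2}}$, and (\ref{crude}) gives (\ref{lower}). The last assertion follows from (\ref{main}) and (\ref{lower}).
\end{proof}

\begin{proof}[Proof of Theorem 3]
Suppose that $(*)$ holds and that $X/\Omega$ stays in $\cK_0$. We show by induction that all covariances are at most $B$. The first $L$ are bounded independently of $B$. Assume the bound up to step $i\ge L$.

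By $(*)$, the last $L$ arcs lie within $\eps^{1/2}$ of $\cK_0$, and they are joined by jumps $O(\eps\ell)$. So they lie within $O(\eps\ell)$ of a single solution of the rate equation in $\cK$. The products of their matrices $F$, again denoted by $\Phi_l$, thus satisfy (\ref{detect}) with $\gamma'=(1+\gamma)/2$ in place of $\gamma$.

Let $\mathcal O$ be the matrix obtained by stacking the $H\Phi_l$, $0\le l<L$. Inequality (\ref{detect}) says that the map $(\sqrt{\gamma'}w,\sqrt{C_1}\mathcal Ow)\mapsto\Phi_Lw$ is a contraction. Extending it linearly gives
\[
\Phi_L=M_1+M_2\mathcal O,\qquad\|M_1\|^2\le\gamma',\quad\|M_2\|^2\le C_1 .
\]
Now $P_{i+1}$ is the smallest prediction error covariance in the linear Gaussian model with these $L$ sets of matrices $F,Q,H,R$ and initial covariance $P_{i+1-L}$. In that model, the predictor that applies $M_2$ to the $L$ observations has error $M_1w$ plus independent noise of bounded covariance. Hence
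\[
\|P_{i+1}\|\le\gamma'\|P_{i+1-L}\|+C_2 ,
\]
with $C_2$ independent of $B$. Taking $B\ge C_2/(1-\gamma')$ closes the induction. By $(*)$, the record is admissible.

Finally, nonnegative functions satisfy $\|f_1\|_1\,\big\|f_1/\|f_1\|_1-f_2/\|f_2\|_1\big\|_1\le2\|f_1-f_2\|_1$. Apply this in $L^1(\Pi)$ to $p(D|\cdot)$ and $p_k(D|\cdot)$, sum over $D$, and use (\ref{main}). This gives (\ref{post}).
\end{proof}

We illustrate the hypotheses on model systems. Suppose the process starts in a compact set that the flow maps into its own interior in a fixed time, and whose forward orbit stays in the interior of $\cK_0$. Then (\ref{mom}), applied on successive intervals, shows that $p_{\rm exit}$ is negligible, whatever the attractor. If all species are observed, (\ref{detect}) holds with $L=1$.

For two species of which only the first is observed, suppose that $\partial f_1/\partial x_2\ne0$ on $\cK$. Then $F_{12}=\Delta\,\partial f_1/\partial x_2+O(\Delta^2)$. So (\ref{detect}) holds with $L=2$ and $\gamma=0$ when the gaps are below a constant independent of $\Omega$. This applies to the Lotka--Volterra model with hidden predators. Its first integral has drift and variance $O(1/\Omega)$ per unit time, so $p_{\rm exit}\to0$ for $N\ll\Omega$ if $\cK_0$ is a large enough sublevel set. It also applies to the autoregulatory gene network of \cite{RO} with hidden mRNA, provided the step function in the transcription rate is smoothed.

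The last example shows that the hypothesis of Theorem 2 occurs, and that passing $N\sim\Omega$ can lead to wrong conclusions about parameters. Consider
\[
\emptyset\to X\ :\ \Omega\theta^2,\qquad\qquad 2X\to X\ :\ X(X-1)/\Omega ,
\]
with $X(0)=\Omega$ an integer and exact observations at a fixed spacing $\Delta$.

\begin{proposition}
For this network at $\theta=1$, the set $\cS_\theta$ has probability tending to one for suitable $\cK$, $B$ and $\chi$. Moreover, there is $h>0$ with the following property. Let the prior give equal weight to $\theta=1$ and $\theta=1+h/\Omega$, and let $\Omega\ll N\le\Omega^{n_0}$. If the data come from $\theta=1$, the exact posterior probability of this value tends to one, while its probability under $\Pi_0$ tends to zero, both in probability.
\end{proposition}

\begin{proof}
The equilibrium $b=\theta$ is stable. Under either parameter, with probability tending to one, $X/\Omega=1+o(1)$ throughout. By Lemma 1 we may also assume $|v_i|\le\ell/2$ for all $i$. At $b=\theta=1$,
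\[
\cL_0=-2u\partial+\partial^2,\qquad\cL_1=(1-u^2)\partial+u\partial^2 .
\]
To leading order, the mean, variance and third cumulant of $u_t$ are $\eps M$, $V$ and $\eps V_3$, where
\[
\dot M=-2M+1-V,\qquad\dot V=-4V+2,\qquad\dot V_3=-6V_3+6V(1-V),
\]
with zero initial values. Since $0<V<1/2$ for $t>0$, all three are positive at $t=\Delta$, where we now evaluate them. The cubic coefficient of $q_1$ is $V_3/(6V^3)+o(1)$. This proves the first assertion.

We have $\partial_\theta b(\Delta)=1-e^{-2\Delta}$, and we choose $h=M/(1-e^{-2\Delta})$. Let $v_i$ and $S_i=V+o(1)$ be computed at $\theta=1$. Passing to $1+h/\Omega$ lowers $v_i$ by $\eps M_i$, where $M_i=M+o(1)$, and changes $S_i$ by $O(\eps^2)$. Both changes are determined by the past, and the record is admissible for both parameters. The $i$th term of $\log p_0$ increases by
\[
\frac{\eps M_iv_i}{S_i}-\frac{\eps^2M_i^2}{2S_i}+\eps^2c_i(v_i^2-S_i)+O\big(\eps^3(1+v_i^2)\big),
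\]
with $c_i$ bounded and determined by the past. Under $\theta=1$ this has conditional mean $\eps^2(M^2/2V+o(1))$ and conditional variance $O(\eps^2)$. Since $N\eps^2\to\infty$, the sum tends to $+\infty$ in probability. So $\Pi_0$ selects the wrong value.

By the same martingale estimate, $(N\eps)^{-1}\sum_iv_i$ tends to $M$ under $\theta=1$ and to $2M$ under $\theta=1+h/\Omega$. The two exact laws are therefore asymptotically singular, and the exact posterior selects the right value.
\end{proof}

Several questions remain. Our constants depend on $d$ and $k$, and we have treated the differential equations as solved exactly. Species with few copies and discontinuous rates are excluded. Sharpness is proved for the likelihood at every order, but for the posterior only at $k=0$. Finally, our arcs are placed by a forward pass, with the initial state treated as a parameter. The scheme of \cite{RO} places them by a backward pass and integrates out the initial state at no extra cost. Our theorems do not cover that placement, and extending Lemma 2 to it would be a natural next step.

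\end{document}
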